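# Generalization of Gradient Methods for Shallow Neural Networks Without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for neural networks trained with the square loss typically need a width that is polynomial either in the training time or in the inverse of the smallest eigenvalue of the neural tangent kernel (NTK) matrix. The first condition forces early stopping. For sigmoid, tanh and other analytic activations, the second is superpolynomial in the sample size $n$ in every fixed dimension $d$. We remove both conditions for shallow networks with such activations, a symmetric uniform initialization and a target of bounded NTK norm.

On noise-free data, gradient descent (GD) and stochastic gradient descent (SGD) can be run forever. They drive the training error to zero and keep a risk of $\tilde O(1/n)$. A width polynomial in $n$ suffices for every input distribution, however close the inputs are to each other, and the width $\tilde O(n^{1+7/d})$ suffices for a bounded density. For $T$ steps, a width polylogarithmic in $T$ suffices, and GD attains the excess risk $\tilde O(1/n)$ with $O(\log^{d+7}n)$ neurons even if the labels are noisy. We give lower bounds on the width, and show that for ReLU no finite width makes early stopping unnecessary. The key step bounds the curvature of the network by its gradient, uniformly over all datasets.

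## 1 Introduction

Neural networks are commonly trained by first-order methods until the training error is negligible, and on clean data they usually still predict well. For linear models this is understood: GD converges to the interpolant of minimal norm, and this norm controls the risk at all times. For a network of finite width the objective is nonconvex, and its small negative curvature can accumulate over a long run.

There are two established ways to control this accumulation. The NTK approach [13, 10, 1, 21] shows that training finishes before the nonlinearity matters. It needs a width polynomial in $1/\lambda_S$, where $\lambda_S$ is the smallest eigenvalue of the kernel matrix. For an analytic activation, however, $\lambda_S\le Ce^{-cn^{1/d}}$ on every sample, and $\lambda_S$ tends to zero when two inputs approach each other.

The stability approach of Richards and Kuzborskij [22] avoids $\lambda_S$ by limiting the training time. Lei, Jin and Ying [17] improved its width requirement from $m\gtrsim(\eta T)^5$ to $m\gtrsim(\eta T)^3$, where $\eta$ is the step size, and extended it to SGD. They asked whether the width can be independent of $T$, whether early stopping can be dropped under low noise, whether the bounds hold with high probability, and whether they extend to ReLU. These problems lead to the following question.

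> *Does a network of moderate width generalize on clean data no matter how long it is trained and no matter how ill-conditioned the data are?*

In every fixed dimension, we show that the answer is yes for the standard analytic activations and no for ReLU once $d\ge 2$. Our contributions are as follows.

1. We prove global convergence without a spectral gap. If the labels have NTK norm at most $R$ and $m\gtrsim R^2(n\log n)^{d+7}$, then GD interpolates them on **every** set of $n$ inputs. At all times, it stays close to its linearization and has the stability of a convex problem.

2. We derive high-probability risk bounds of order $\tilde O(1/(\eta t)+1/n)$ for GD and SGD that hold for all $t$ at once. For inputs with a bounded density, the width $\tilde O(n^{1+7/d})$ suffices, while $n/(d+1)$ neurons are necessary for interpolation. If the density is also bounded below, the limit of GD has a stretched-exponentially small error.

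3. For a finite horizon, we replace $(\eta T)^3$ by a power of $\log(\eta T)$. With noisy labels, GD attains the excess risk $\tilde O(1/n)$ with $O(\log^{d+7}n)$ neurons. The exponent cannot be smaller than $d$.

4. For ReLU networks of any sufficiently large width, we construct a noise-free problem in the plane on which GD converges to a network of arbitrarily large risk.

Our constants depend on $d$, and the networks stay in the lazy regime. The bounds of [17, 22] are dimension-free and need only two derivatives of the activation, so they remain preferable when $d$ is large.

Section 2 reviews related work and Section 3 describes the setting. Section 4 states the results, Section 5 explains the proofs and Section 6 concludes. Complete proofs are in the appendix.

## 2 Related Work

We discuss work on stability, work on the generalization of networks, and the sources of our tools.

**Stability and generalization.** Stability bounds [4] were developed for SGD in [12] and for shallow networks in [22, 17]. Schliserman and Koren [24] treated convex realizable problems without early stopping. For the logistic loss, Taheri and Thrampoulidis [25] bounded the negative curvature by the training loss and obtained stability at a polylogarithmic width. This relies on an inequality $|\ell'|\lesssim\ell$, which fails for the square loss.

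**Generalization analysis of neural networks.** Arora et al. [1] bounded the risk of interpolating networks by the NTK norm of the labels, at a width polynomial in $1/\lambda_S$. The uniform-in-time lazy training theorem of [8] also depends on the smallest singular value of the Jacobian. Ji and Telgarsky [14] showed that a polylogarithmic width suffices for classification with a margin. For regression, the analyses [20, 19, 6, 27] need no eigenvalue condition, but their widths grow at least polynomially with the training time.

**Tools.** The fast spectral decay of smooth kernels was emphasized in [2]. Our uniformity in the data is inspired by inequalities for exponential sums without a frequency gap [3, 7] and by doubling inequalities for analytic families [23]. Conditions similar to our inequality (5.1) are used as assumptions in nonlinear inverse problems, under the name of range invariance [15]. We prove such a condition for neural networks. We also use the sampling argument of [9], a variant of the path length bound for quadratics in [11], and the idea of studying SGD through the limit map of the deterministic dynamics [18].

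## 3 Problem Setup

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$ and let $P$ be a distribution on $\mathcal X\times\mathbb R$. Let $S=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample from $P$. The population and empirical risks are
$$L(f)=\tfrac12\mathbb E(f(x)-y)^2,\qquad L_S(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2,$$
and $f_\rho(x)=\mathbb E[y|x]$ is the regression function. To include biases, put $\bar x=(x,1)\in\mathbb R^D$ with $D=d+1$. We study the network
$$f_W(x)=\sum_{k=1}^m\mu_k\sigma(\langle w_k,\bar x\rangle),\qquad W=(w_1,\dots,w_m),$$
with fixed $\mu_k\in\{\pm1/\sqrt m\}$. We write $L(W)=L(f_W)$, $L_S(W)=L_S(f_W)$ and $\ell_i(W)=\frac12(f_W(x_i)-y_i)^2$. The Euclidean norm is $\|\cdot\|$.

**Definition 1 (Gradient Descent).** GD updates $W_{t+1}=W_t-\eta\nabla L_S(W_t)$.

**Definition 2 (Stochastic Gradient Descent).** SGD updates $W_{t+1}=W_t-\eta\nabla\ell_{i_t}(W_t)$, where the $i_t$ are independent and uniform on $[n]=\{1,\dots,n\}$.

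**Assumption 1 (Activation).** The function $\sigma$ is real analytic on $\mathbb R$. There is $c_0>0$ with $|\sigma^{(j)}(0)|+|\sigma^{(j+1)}(0)|\ge c_0^j$ for all $j\ge1$.

This holds for sigmoid, tanh, softplus, SiLU, GELU, erf and sine.

**Assumption 2 (Initialization).** Let $\pi$ be the uniform distribution on the ball $\Omega=\{w\in\mathbb R^D:\|w\|\le\omega\}$, where $\omega>0$ is arbitrary. The width $m$ is even and $w_{0,1},\dots,w_{0,m/2}$ are i.i.d. from $\pi$. For $k\le m/2$ we set $w_{0,k+m/2}=w_{0,k}$ and $\mu_k=-\mu_{k+m/2}=1/\sqrt m$.

The pairing gives $f_{W_0}=0$. The NTK is
$$K(x,x')=\langle\bar x,\bar x'\rangle\int\sigma'(\langle w,\bar x\rangle)\sigma'(\langle w,\bar x'\rangle)\,d\pi(w).$$
Its reproducing kernel Hilbert space $\mathcal H$ consists of the functions
$$f(x)=\int\sigma'(\langle w,\bar x\rangle)\langle v(w),\bar x\rangle\,d\pi(w),\tag{3.1}$$
and $\|f\|_{\mathcal H}$ is the least $L^2(\pi)$ norm of such a $v$.

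**Assumption 3 (Regularity).** We have $\|f_\rho\|_{\mathcal H}\le R$ with $R\ge1$, and $|y-f_\rho(x)|\le s\le1$ almost surely.

This is the infinite-width counterpart of the case $\alpha=1$ of the regularity assumption in [17]. The target does not depend on the initialization. The noise-free case is $s=0$.

For a sample $S$, let $\mathbf K=(K(x_i,x_j))_{i,j}$ and define
$$\lambda_S=\lambda_{\min}(\mathbf K/n),\qquad N_S=\min\{n\log n,\ \log(e+1/\lambda_S)\},$$
$$R_S=\inf\{\|f\|_{\mathcal H}:f(x_i)=y_i\text{ for all }i\}.$$
If $\lambda_S>0$, then $R_S^2=\mathbf y^\top\mathbf K^{-1}\mathbf y$ is the complexity measure of [1].

Throughout, $c$ and $C$ are small and large positive constants that depend only on $d$, $\sigma$ and $\omega$. Input densities are taken with respect to the uniform distribution on $\mathcal X$. We fix $\delta\in(0,1/2)$ and put
$$\varepsilon_n=\frac{\log^{d+1}n+\log(1/\delta)}n.$$

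## 4 Main Results

Table 1 summarizes the risk bounds.

| Analysis | Noise | Early stopping | Excess risk | Width |
|---|---|---|---|---|
| GD, SGD [17] | yes | yes | $n^{-1/2}$ | $n^{3/2}$ |
| GD, SGD [17] | no | yes | $n^{-1}$ | $n^3$ |
| GD [19] | yes | yes | $n^{-1/(1+b)}$ | $n^{1/(1+b)}$ |
| GD, SGD, this work, any inputs | no | **no** | $n^{-1}$ | $n^{d+7}$ |
| GD, SGD, this work, bounded density | no | **no** | $n^{-1}$ | $n^{1+7/d}$ |
| GD, this work, any inputs | yes | yes | $n^{-1}$ | $\log^{d+7}n$ |
| SGD, this work, any inputs | yes / no | yes | $n^{-1/2}$ / $n^{-1}$ | $\log^{2d+6}n$ |

*Table 1: Results for fixed $d$ and targets of bounded norm. Logarithmic factors multiplying powers of $n$ are omitted, and $b$ is the effective dimension exponent in [19]. The earlier works make different assumptions on the activation and the initialization.*

### 4.1 Gradient Descent

Our first theorem makes no distributional assumption. Let $W_t^{\rm lin}$ be the GD iterates, started at $W_0$, of the linear model $\langle\nabla f_{W_0}(x),W-W_0\rangle$.

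**Theorem 1 (Optimization and Stability).** *Let Assumptions 1 and 2 hold. Let $N,R\ge1$, $\eta\le c$ and*
$$m\ge CN^{d+7}\big(R^2+\log(1/\delta)\big).\tag{4.1}$$
*With probability at least $1-\delta$ over $W_0$, the following hold for GD on all samples with $N_S\le N$ and $R_S\le R$, and for all $t\ge1$.*

*(a) $\|W_t-W_0\|\le CR$ and $L_S(W_t)\le CR^2/(\eta t)$. The iterates converge to a point $W_\infty$ with $L_S(W_\infty)=0$.*

*(b) $\|W_t-W_t^{\rm lin}\|\le CR^2\sqrt{N^{d+7}/m}$.*

*(c) If $W_t'$ are the iterates on another such sample that differs from $S$ in one example, then $\|W_t-W_t'\|\le CR\eta t/n$.*

The choice $N=n\log n$ covers every configuration of $n$ inputs. The next lemma gives a smaller $N$ for typical inputs.

**Lemma 2.** *Let Assumption 1 hold.*

*(a) Every sample satisfies $\lambda_S\le Ce^{-cn^{1/d}}$.*

*(b) If the input density is at most $C_P$, then $\log(e+1/\lambda_S)\le Cn^{1/d}\log(C_Pn/\delta)$ with probability at least $1-\delta$.*

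**Remark 1.** By Part (a), a width polynomial in $1/\lambda_S$ is at least of order $e^{cn^{1/d}}$, even for perfectly spaced inputs. In (4.1) the dependence on $1/\lambda_S$ is logarithmic, and it stops growing once the logarithm reaches $n\log n$.

We now turn to the risk.

**Theorem 3 (Risk Without Early Stopping).** *Let Assumptions 1–3 hold with $s=0$, and let $\eta\le c$. Suppose that (4.1) holds with $N=n\log n$, or that the input density is at most $C_P$ and (4.1) holds with $N=n^{1/d}\log(C_Pn/\delta)$. With probability at least $1-\delta$, GD satisfies*
$$L(W_t)\le CR^2\Big(\frac1{\eta t}+\varepsilon_n\Big)\qquad\text{for all }t\ge1.$$
*If the inputs also have a density that is at least $1/C_P$, then with the same probability*
$$\sup_{x\in\mathcal X}|f_{W_\infty}(x)-f_\rho(x)|\le CR\sqrt n\,\exp\Big(-c\Big(\frac n{C_P\log(n/\delta)}\Big)^{\frac1{d+1}}\Big).$$

For a finite horizon, far fewer neurons are needed and the labels may be noisy.

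**Theorem 4 (Polylogarithmic Width).** *Let Assumptions 1–3 hold, $\eta\le c$ and $T\ge1$. Put*
$$N=\log(e+\eta T),\qquad R_T^2=R^2+\frac{s^2\eta T\,(N^d+\log(1/\delta))}n.$$
*If (4.1) holds with $R_T$ in place of $R$, then with probability at least $1-\delta$ GD satisfies*
$$L(W_t)-L(f_\rho)\le CR_T^2\Big(\frac1{\eta t}+\varepsilon_n\Big)\qquad\text{for all }t\in[T].$$

The choice of $T$ in the next corollary gives $R_T\le CR$.

**Corollary 5.** *Let Assumptions 1–3 hold and $\eta\le c$. Suppose $\eta T\asymp n/(\log^dn+\log(1/\delta))$ and $m\ge C(R^2+\log(1/\delta))\log^{d+7}n$. Then $L(W_T)-L(f_\rho)\le CR^2\varepsilon_n$ with probability at least $1-\delta$.*

**Remark 2.** The target need not lie in $\mathcal H$. Suppose $\sigma(0)=0$ and $f_\rho(x)=\sum_ja_j\sigma(\langle w_j^*,\bar x\rangle)$ is any teacher network with $w_j^*\in\Omega$. Then Theorems 3, 4 and 6 hold with $R=C(1+\|a\|_1)N^{(d+2)/2}$, where $N$ is as in the respective theorem. We verify this at the end of Section B.1. The widths remain polynomial in $n$, or polylogarithmic in $T$.

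### 4.2 Stochastic Gradient Descent

The analysis of GD uses the short length of its path. The noise of SGD makes the path much longer, so a different argument is needed.

**Theorem 6 (Excess Population Risk).** *Let Assumptions 1–3 hold, $\Lambda=\log(m/\delta)$ and $\eta\le c/\Lambda$. Consider the bound*
$$\frac1T\sum_{t=0}^{T-1}L(W_t)-L(f_\rho)\le CR^2\Big(\frac1{\eta T}+\varepsilon_n\Big).\tag{4.2}$$

*(a) Suppose $s=0$ and the width is as in Theorem 3. With probability at least $1-\delta$, SGD satisfies (4.2) for all $T\ge1$. Moreover, $L_S(W_t)\to0$ and $\limsup_tL(W_t)\le CR^2\varepsilon_n$.*

*(b) Fix $T$ and put $N=\log(e+\eta T)$. Suppose $s^2\Lambda\eta^2T(1+T/n)\le c$ and $m\ge CN^{2d+6}(R^2+\log(1/\delta))$. Then SGD satisfies (4.2) with probability at least $1-\delta$.*

**Remark 3.** Take $T=n$ in Part (b). The step size $\eta\asymp1/(\Lambda\sqrt n)$ gives the rate $\tilde O(n^{-1/2})$. If $s=0$, then $\eta\asymp1/\Lambda$ gives $\tilde O(1/n)$. These are the SGD rates of [17], where the widths are $n^{3/2}$ and $n^3$.

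### 4.3 Lower Bounds

The next result shows that the exponent $1+7/d$ cannot go below $1$ if the network is to interpolate, and that the exponent $d+7$ in Corollary 5 cannot go below $d$.

**Theorem 7 (Necessary Width).** *Let Assumption 1 hold.*

*(a) If $\lambda_S>0$ and $m<n/D$, then almost every label vector with $R_S\le1$ is interpolated by no network of width $m$.*

*(b) Let $\sigma$ be Lipschitz and $\epsilon\le c$. There is a distribution satisfying Assumption 3 with $R=1$ and $s=0$ such that every network with $\|W\|\le1/\epsilon$ and $L(W)\le\epsilon$ has*
$$m\ge c\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^d.$$

Finally, the distribution-free part of Theorem 3 fails for ReLU, however large the width.

**Theorem 8 (ReLU).** *Let $\sigma(u)=\max\{u,0\}$ and $d=2$, and let Assumption 2 hold. The function $f_\rho(x)=\sqrt{1+\|x\|^2}-1$ belongs to $\mathcal H$. For all $m,n\ge12$ and $B>0$ there is a noise-free distribution with this target that has the following property. For $\eta\le1/2$, with probability at least $0.9$, GD converges to a point $W_\infty$ with $L_S(W_\infty)=0$ and $L(W_\infty)\ge B$.*

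## 5 Main Idea of the Proof

### 5.1 Gradient Descent

**Relative curvature.** Let $J(W)$ be the Jacobian of the normalized predictions on the sample. The usual estimate bounds $\|(J(W)-J(W_0))^\top u\|$ by $C\|W-W_0\|\|u\|/\sqrt m$. This is useless in the directions where $J(W_0)^\top u$ is tiny, and these directions govern late training. As long as each neuron moves by at most $c/N^2$, we prove instead that
$$\|(J(W)-J(W_0))^\top u\|\le\kappa\|W-W_0\|\,\|J(W_0)^\top u\|,\qquad\kappa\asymp\frac{N^{(d+6)/2}}{\sqrt m}.\tag{5.1}$$

The reason is that $J(W)^\top u$ lists the values at the neurons of the single function
$$g_u(w)=\sum_iu_i\sigma'(\langle w,\bar x_i\rangle)\bar x_i.$$
Cancellation can make $g_u$ arbitrarily small. Relative to its own size, however, $g_u$ is always close to a polynomial of degree $O(N_S)$ (Lemmas A.2 and A.3). The inequalities of Markov and Nikolskii for polynomials then give (5.1).

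**Trajectory.** By (5.1), the network is *exactly* linear on the sample in suitable coordinates (Lemma B.1). In these coordinates GD is linear GD with an error proportional to the length of each step. Linear GD has path length $O(R\sqrt N)$, so the errors are summable and small if $\kappa R\sqrt N\le c$. This is condition (4.1).

### 5.2 Stochastic Gradient Descent

We use the GD map $\mathcal G$ to build Lyapunov functions for SGD. The remaining cost $\Phi(W)=\eta\sum_{t\ge0}L_S(\mathcal G^tW)$ drops by exactly $\eta L_S(W)$ in a GD step, and the limit point $\mathcal G^\infty W$ does not change. Our GD analysis also holds for complex weights. Cauchy's estimates therefore bound the first two derivatives of $\Phi$ and $\mathcal G^\infty$ independently of $\lambda_S$. The noise of SGD then costs only $O(\eta^2L_S(W))$ per step, and we obtain supermartingales.

## 6 Conclusion

For shallow networks with analytic activations in fixed dimension, the width need not grow polynomially with the training time or with the condition number. On clean data, GD and SGD generalize without early stopping at a polynomial width. With early stopping, a polylogarithmic width is enough.

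Several problems remain. We do not know whether the exponent for arbitrary inputs in Theorem 3 must grow with $d$. Our proof uses the bounded support of the initialization and does not cover Gaussian weights. It would also be interesting to know whether (5.1) has an analogue for deep networks.

## A Lemmas

For complex vectors, $\langle a,b\rangle=\sum_ja_jb_j$ is bilinear and $\|\cdot\|$ is the Hermitian norm. Let $I=[-\sqrt2\omega,\sqrt2\omega]$. We write $I_\tau\subset\mathbb C$ and $\Omega_\tau\subset\mathbb C^D$ for the closed $\tau$-neighborhoods of $I$ and $\Omega$. If $w\in\Omega_\tau$ and $x\in\mathcal X$, then $\langle w,\bar x\rangle\in I_{2\tau}$.

The Chebyshev series of an analytic function converges geometrically on some ellipse around $I$. We can therefore fix $0<\tau\le\min\{1,\omega\}$, $c_1>0$ and real polynomials $h_q$ of degree at most $q$ such that $\sigma$ is holomorphic near $I_{3\tau}$ and
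$$\sup_{I_{3\tau}}|\sigma'-h_q|\le Ce^{-c_1q}\qquad(q\ge1).\tag{A.1}$$
Let $\sigma_q$ be the primitive of $h_q$ with $\sigma_q(0)=\sigma(0)$. For a function $h$ and a vector $u$, define
$$g_u^h(w)=\sum_{i=1}^nu_ih(\langle w,\bar x_i\rangle)\bar x_i,\qquad g_u=g_u^{\sigma'}.$$
Let $\|g\|_\pi$ be the $L^2(\pi)$ norm and let $\|g\|_m^2=\frac1m\sum_k\|g(w_{0,k})\|^2$. For real $u$ we have $\|g_u\|_\pi^2=u^\top\mathbf Ku$.

In the proofs we intersect a bounded number of events of probability $1-\delta$. Rescaling $\delta$ changes only the constants.

**Lemma A.1 (Polynomials).** *Let $p$ range over the real polynomials of degree at most $q$ on $\mathbb R^D$, where $q\ge1$.*

*(a) $\sup_{\Omega_{\tau/q^2}}|p|\le C\sup_\Omega|p|$ and $\sup_\Omega|p|\le Cq^{(D+1)/2}\|p\|_\pi$.*

*(b) Let $v_1,\dots,v_k$ be i.i.d. from a distribution $\pi'\ge\pi/a$ on $\Omega$, with $k\ge Caq^{D+1}\log(2q/\delta)$. With probability at least $1-\delta$, every $p$ satisfies $\|p\|_{\pi'}^2\le\frac2k\sum_lp(v_l)^2$.*

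*The same statements hold on $\mathcal X$ with $d$ in place of $D$.*

*Proof.* Markov's inequality on the ball [16] states that $\sup_\Omega\|\nabla p\|\le q^2\omega^{-1}\sup_\Omega|p|$. Iterating it in Taylor's formula gives $|p(w+z)|\le e^{Cq^2\|z\|}\sup_\Omega|p|$ for $w\in\Omega$ and $z\in\mathbb C^D$. This is the first inequality.

For the second, rescale to $\omega=1$. View $p$ as a function on the unit sphere of $\mathbb R^{D+1}$ that ignores the last coordinate. On each great circle it is a trigonometric polynomial of degree at most $q$. By Bernstein's inequality for such polynomials, $|p|\ge\frac12\sup_\Omega|p|$ on a cap of radius $1/(2q)$. The measure $\pi$ is the projection of the measure with density proportional to $|w_{D+1}|$ on the sphere. The cap contains a cap of radius $1/(8q)$ on which $|w_{D+1}|\ge1/(8q)$. Its measure is thus at least $cq^{-D-1}$, which proves (a).

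For (b), let $\phi(w)$ be the vector of values of an $L^2(\pi')$-orthonormal basis of the polynomials. By (a), $\|\phi\|^2\le b:=Caq^{D+1}$ on $\Omega$. By the matrix Chernoff bound [26], the matrix $\frac1k\sum_l\phi(v_l)\phi(v_l)^\top$ has an eigenvalue below $1/2$ with probability at most $\binom{q+D}De^{-k/(8b)}\le\delta$. ∎

The next lemma compares $g_u^h$ with the moments $\mathfrak m_j(u)=\max_{|\alpha|\le j}|\sum_iu_ix_i^\alpha|$. Its constants do not depend on the distances between the inputs.

**Lemma A.2 (Moments).** *Let $u\in\mathbb R^n$, $a=\sup_\Omega\|g_u\|$ and $a^+=\sup_{\Omega_\tau}\|g_u\|$.*

*(a) If $h$ is holomorphic near $I_{3\tau}$, then $\sup_{\Omega_\tau}\|g_u^h\|\le C^n\,\mathfrak m_n(u)\sup_{I_{3\tau}}|h|$.*

*(b) For all $j\ge1$, $\mathfrak m_j(u)\le(Cj)^j\sqrt{aa^+}$.*

*Proof.* (a) Fix $w\in\Omega_\tau$ and put $t_i=\langle w,\bar x_i\rangle\in I_{2\tau}$. Newton's polynomial
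$$p(t)=\sum_{l=1}^nb_l\prod_{i<l}(t-t_i),\qquad b_l=\frac1{2\pi\mathrm i}\oint_{\partial I_{3\tau}}\frac{h(\zeta)\,d\zeta}{\prod_{i\le l}(\zeta-t_i)},$$
agrees with $h$ at every $t_i$, even if some nodes coincide. Hence $g_u^h(w)=\sum_iu_ip(\langle w,\bar x_i\rangle)\bar x_i$.

We have $|b_l|\le C\tau^{-l}\sup|h|$, and the $\ell_1$ norm of the coefficients of a polynomial is submultiplicative. Each coordinate of $x\mapsto p(\langle w,\bar x\rangle)\bar x$ is therefore a polynomial of degree at most $n$ whose coefficients have $\ell_1$ norm at most $C^n\sup|h|$. This proves (a).

(b) Let $G(w)=\sum_iu_i\sigma'(\langle w,\bar x_i\rangle)$ be the last coordinate of $g_u$. We claim that $|G(z)|\le\sqrt{aa^+}$ for $z=z_1+\mathrm iz_2$ with $\|z\|\le\tau/6$. This is clear if $z_2=0$.

Otherwise, consider $\zeta\mapsto G(z_1+\zeta z_2/\|z_2\|)$ on the upper half of the disc $|\zeta|\le\tau/2$. Its modulus is at most $a$ on the diameter and at most $a^+$ on the arc. The harmonic measure of the arc at $\zeta=\mathrm i\|z_2\|$ is at most $\frac4\pi\arctan\frac13<\frac12$. Since the logarithm of the modulus is subharmonic and $a\le a^+$, the claim follows.

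By Assumption 1 there is $l\in\{j,j+1\}$ with $|\sigma^{(l+1)}(0)|\ge c_0^{j+1}/2$. For $|\alpha|\le j$, the multi-index $\alpha'=(\alpha,l-|\alpha|)$ satisfies
$$\partial^{\alpha'}G(0)=\sigma^{(l+1)}(0)\sum_iu_ix_i^\alpha.$$
Cauchy's estimate on a polydisc bounds the left side by $l!\,C^l\sqrt{aa^+}$. This proves (b). ∎

For a sufficiently large constant $C_1\ge1$, we say that $h$ is *$q$-regular* on $S$ if all $u\in\mathbb R^n$ satisfy
$$\sup_{\Omega_{\tau/q^2}}\|g_u^h\|\le C_1q^{(d+2)/2}\|g_u^h\|_\pi,\qquad\|g_u^h\|_\pi\le2\|g_u^h\|_m.\tag{A.2}$$

**Lemma A.3 (Regularity).** *Let $m\ge Cq^{d+2}\log(2q/\delta)$. With probability at least $1-\delta$ over $W_0$, the polynomial $h_q$ is $q$-regular on every sample, and $\sigma'$ is $q$-regular on every sample with $q\ge CN_S$.*

*Proof.* We work on the event of Lemma A.1(b) for the initial weights, which does not involve the data. The coordinates of $p=g_u^{h_q}$ are polynomials of degree at most $q$ in $w$. This gives the first claim.

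For the second, we first show that
$$\sup_{\Omega_\tau}\|g_u-p\|\le e^{-c_1q/2}a,\qquad a=\sup_\Omega\|g_u\|.\tag{A.3}$$
Suppose $N_S=\log(e+1/\lambda_S)$. Then $\|u\|_1\le\sqrt n\|u\|\le\lambda_S^{-1/2}a$, so (A.3) follows from (A.1).

Suppose $N_S=n\log n$. Lemma A.2(a) gives $a^+\le C^n\mathfrak m_n(u)$. Inserting this in Lemma A.2(b) with $j=n$ gives $\mathfrak m_n(u)\le(Cn)^{2n}a$. Now apply Lemma A.2(a) to $h=\sigma'-h_q$. The left side of (A.3) is at most $(Cn)^{2n}e^{-c_1q}a$, and (A.3) again follows.

Since $q$ exceeds a large constant, (A.3) and Lemma A.1 give $a\le2\sup_\Omega\|p\|\le Cq^{(d+2)/2}\|p\|_\pi$. The right side of (A.3) is then at most $\|p\|_\pi/10$. Therefore
$$0.9\|p\|_\pi\le\|g_u\|_\pi\le1.1\|p\|_\pi,\qquad\|g_u\|_m\ge(2^{-1/2}-0.1)\|p\|_\pi\ge0.6\|p\|_\pi.$$
Together with Lemma A.1(a) for $p$, this proves (A.2). ∎

*Proof of Lemma 2.* (a) We may assume that $n$ is large. Choose $q\ge cn^{1/d}$ with $\binom{q+1+d}d<n$. There is a unit vector $u$ with $\mathfrak m_{q+1}(u)=0$, so $g_u^{h_q}=0$. By (A.1), $\lambda_S\le\|g_u\|_\pi^2/n\le Ce^{-2c_1q}$.

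(b) Let $j\le Cn^{1/d}$ be the least integer with $\binom{j+d}d\ge n$. For each $i$, choose a polynomial $p_i$ of degree at most $j$ that vanishes at the other inputs, depends only on them, and has $\sup_{\mathcal X}|p_i|=1$. Its coefficients have $\ell_1$ norm at most $C^j$, as one sees by expanding it in Chebyshev polynomials on a cube inside $\mathcal X$.

The Remez inequality of [5] states that $\sup_{\mathcal X}|p|\le(4d\,|\mathcal X|/|E|)^j\sup_E|p|$ for measurable $E\subset\mathcal X$ and $\deg p\le j$. Put $\theta=\delta/(4dC_Pn)$. It follows that $|p_i(x_i)|\le\theta^j$ has probability at most $\delta/n$. Thus, with probability at least $1-\delta$, all $u$ and $i$ satisfy
$$\theta^j|u_i|\le\Big|\sum_lu_lp_i(x_l)\Big|\le C^j\mathfrak m_j(u).$$

Normalize $\|u\|_1=1$. Then $a^+\le C$, and Lemma A.2(b) gives $1\le n(Cj/\theta)^j\sqrt a$. Hence $a\ge(C_Pn/\delta)^{-Cj}$. Since $g_u$ is $C$-Lipschitz on $\Omega$, we have $\|g_u\|\ge a/2$ on a set of $\pi$-measure at least $ca^D$. So $u^\top\mathbf Ku\ge ca^{D+2}\|u\|^2$, which proves (b). ∎

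We next give a uniform convergence bound. Let $\mathcal A(b)$ be the set of functions on $\mathcal X$ that are bounded by $b$ and, for every $q\ge1$, lie within uniform distance $be^{-c_1q}$ of a polynomial of degree at most $q+1$.

Let $f_W^{(q)}$ be the network with activation $\sigma_q$. Let $f_\rho^{(q)}$ be obtained by replacing $\sigma'$ with $h_q$ in the minimal representation (3.1) of $f_\rho$. Both are polynomials in $x$ of degree at most $q+1$. Suppose $W$ is real, $\|W-W_0\|\le r$ and $\max_k\|w_k-w_{0,k}\|\le\tau$. Both networks vanish at $W_0$, so integrating their gradients and using (A.1) gives
$$|f_W|\le Cr,\quad|f_W-f_W^{(q)}|\le Cre^{-c_1q},\qquad|f_\rho|\le CR,\quad|f_\rho-f_\rho^{(q)}|\le CRe^{-c_1q}.\tag{A.4}$$
The last two bounds follow from (3.1) and (A.1). In particular, $f_W\in\mathcal A(Cr)$ and $f_\rho\in\mathcal A(CR)$.

**Lemma A.4.** *Let $b\ge1$, $f_\rho\in\mathcal A(b)$ and $|y-f_\rho(x)|\le1$. With probability at least $1-\delta$, all $f\in\mathcal A(b)$ satisfy*
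$$L(f)-L(f_\rho)\le2\big(L_S(f)-L_S(f_\rho)\big)+Cb^2\varepsilon_n.$$

*Proof.* Each $f\in\mathcal A(b)$ is within $b/n$ of a polynomial of degree $C\log n$ that is bounded by $2b$. These polynomials lie in a space of dimension at most $C\log^dn$. A volume argument gives a $(2b/n)$-net of $\mathcal A(b)$ in the uniform norm, bounded by $2b$, of log-cardinality at most $C\log^{d+1}n$.

For $f$ in the net, the variable $Z=\frac12(f(x)-y)^2-\frac12(f_\rho(x)-y)^2$ satisfies $|Z|\le Cb^2$ and $\mathbb EZ^2\le Cb^2\mathbb EZ$. Bernstein's inequality and a union bound prove the claim on the net. Passing to $\mathcal A(b)$ costs $Cb^2/n$. ∎

The last lemma adapts the path length bound of [11] to a given horizon. Let $A$ be positive definite with $\eta\|A\|\le1$, let $M=I-\eta A$, and let $T\in\mathbb N\cup\{\infty\}$. Put the eigenvalues of $A$ that are at most $1/(\eta T)$ into one group. Group the others by the intervals $(2^{j-1},2^j]$. Let $\Gamma\ge4$ be at least four times the square root of the number of nonempty groups.

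**Lemma A.5 (Path Length).** *For every complex vector $v$,*
$$\eta\sum_{t<T}\|M^tv\|\le\Gamma\Big\|\eta\sum_{t<T}M^tv\Big\|,\qquad\eta\sum_{t<T}\|M^tAv\|\le\Gamma\|v\|.$$

*Proof.* On $(0,1/\eta]$, the function $\varphi(a)=\eta\sum_{t<T}(1-\eta a)^t$ lies between $\frac12\min\{\eta T,1/a\}$ and $\min\{\eta T,1/a\}$. It therefore varies by a factor of at most $4$ within a group. Let $v_G$ be the component of $v$ in a group whose smallest eigenvalue is $a_G$. Then
$$\eta\sum_{t<T}\|M^tv_G\|\le\varphi(a_G)\|v_G\|\le4\|\varphi(A)v_G\|.$$
Summing over the groups and applying Cauchy–Schwarz gives the first bound. The second follows because $\varphi(A)A=I-M^T$, where $M^T$ is the $T$-th power. ∎

## B Proofs on Gradient Descent

### B.1 Exact Linearization

Let the activation be $\sigma$ or $\sigma_q$, and assume that its derivative $h$ is $q$-regular on $S$. Write $\hat f_W$ for the corresponding network. Let $F(W)=n^{-1/2}(\hat f_W(x_i))_{i\le n}$, let $J(W)$ be its Jacobian, and put $J=J(W_0)$. Let $H$ be the complex range of $J^\top$ and $\Pi$ the orthogonal projection onto $H$.

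We use a norm that also controls the individual neurons:
$$\nu=\frac{4C_1q^{(d+2)/2}}{\sqrt m},\qquad\kappa=\frac{2\nu q^2}\tau,\qquad\|Z\|_*=\max\Big\{\|Z\|,\ \frac1\nu\max_k\|z_k\|\Big\}.$$
Let $\mathcal B(r)=\{W\in\mathbb C^{D\times m}:\|W-W_0\|_*\le r\}$. In $\mathcal B(1/\kappa)$, each neuron is within $\tau/(2q^2)$ of its initial value. Since $\nu\ge m^{-1/2}$, the real points of this ball satisfy (A.4) and
$$\|\nabla f_W(x)\|_*\le C,\qquad\|\nabla f_W(x)-\nabla f_W^{(q)}(x)\|_*\le Ce^{-c_1q}.\tag{B.1}$$

**Lemma B.1.** *We have $\|v\|_*=\|v\|$ for $v\in H$. There is a holomorphic map $\psi:\mathcal B(1/\kappa)\to H$, real at real points, with $\psi(W_0)=0$ and*
$$F(W)=J\psi(W).$$
*For $r\le1/\kappa$, $W,W'\in\mathcal B(r)$ and $u\in\mathbb C^n$,*
$$\|J(W)^\top u-J^\top u\|_*\le\kappa r\|J^\top u\|,\tag{B.2}$$
$$\|\psi(W')-\psi(W)-\Pi(W'-W)\|\le\kappa r\|W'-W\|.\tag{B.3}$$

*Proof.* The $k$-th column of $J(W)^\top u$ is $n^{-1/2}\mu_kg_u^h(w_k)$, and $\|J^\top u\|=n^{-1/2}\|g_u^h\|_m$. Apply (A.2) to the real and imaginary parts of $u$. It shows that this column has norm at most $\nu\|J^\top u\|$ whenever $\|w_k-w_{0,k}\|\le\tau/q^2$. Taking $W=W_0$ proves the first claim.

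The Schwarz lemma on the complex line through $w_{0,k}$ and $w_k$ now gives
$$\|(J(W)^\top u-J^\top u)_k\|\le\kappa\|w_k-w_{0,k}\|\,\|J^\top u\|.$$
This proves (5.1) and (B.2).

If $J^\top u=0$, then $J(W)^\top u=0$ throughout the ball, so $\langle u,F(W)\rangle=\langle u,F(W_0)\rangle=0$. Thus $F(W)$ lies in the range of $J$. We define $\psi=J^+F$, where $J^+$ is the pseudoinverse.

For $v=J^\top u$ we have $\langle v,\psi(W)\rangle=\langle u,F(W)\rangle$. Differentiating gives
$$\langle v,D\psi(W)Z-\Pi Z\rangle=\langle J(W)^\top u-J^\top u,Z\rangle.$$
The space $H$ is closed under conjugation. Taking the supremum over unit $v\in H$ therefore yields $\|D\psi(W)Z-\Pi Z\|\le\kappa r\|Z\|$. Integration along a segment proves (B.3). ∎

We also need to represent the target. Let $\hat f$ be given by (3.1) with $h$ in place of $\sigma'$ and $\|v\|_\pi\le R$. By Cauchy–Schwarz,
$$\Big|\sum_iu_i\hat f(x_i)\Big|\le R\|g_u^h\|_\pi\qquad(u\in\mathbb R^n).\tag{B.4}$$
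By (A.2), the right side is at most $2R\sqrt n\|J^\top u\|$. Duality then gives a real $z^*\in H$ with
$$Jz^*=n^{-1/2}(\hat f(x_i))_{i\le n},\qquad\|z^*\|\le2R.\tag{B.5}$$

The proofs below use the target only through (A.4) and (B.4). For the teacher in Remark 2, define $f_\rho^{(q)}$ by replacing $\sigma$ with $\sigma_q$. Then (A.4) follows from (A.1). For either activation $\hat\sigma$, the function $w\mapsto\sum_iu_i\hat\sigma(\langle w,\bar x_i\rangle)$ vanishes at $0$ and has gradient $g_u^h$. By (A.2) it is bounded on $\Omega$ by $\omega C_1q^{(d+2)/2}\|g_u^h\|_\pi$. This gives (B.4) and proves Remark 2, since we always take $q\le CN$.

### B.2 Bounds on the Trajectory

Let $A$ be the restriction of $J^\top J$ to $H$. Since $\|A\|\le C$, the condition $\eta\le c$ gives $\eta\|A\|\le1$. Define $M$ and $\Gamma$ as in Lemma A.5. For $Y\in\mathbb R^n$, put
$$Q(z)=\tfrac12\langle Jz-Y,Jz-Y\rangle,\qquad\hat L=Q\circ\psi,\qquad\bar z_t=\eta\sum_{j<t}M^jJ^\top Y.$$
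Thus $\hat L$ is the empirical risk of $\hat f_W$ for the labels $\sqrt nY$. The vector $\bar z_t$ is the GD iterate for $Q$ started at $0$, and its norm is nondecreasing in $t$.

The next lemma allows complex starting points and perturbed gradients.

**Lemma B.2.** *Let $T\le\infty$, $\|\bar z_T\|\le r$ and $\kappa r\Gamma\le1/400$. Let $V_0\in\mathcal B(r)$ and*
$$V_{t+1}=V_t-\eta\nabla\hat L(V_t)+\eta E_t,$$
*where $\|E_t\|_*\le\varrho$ whenever $V_t\in\mathcal B(10r)$. Assume $\eta T\varrho\le r$, with $\varrho=T\varrho=0$ if $T=\infty$. Put*
$$z_t=\psi(V_t),\qquad\gamma_t=Az_t-J^\top Y,\qquad\xi_t=z_{t+1}-z_t+\eta\gamma_t,\qquad\beta=240\kappa\Gamma r^2+3\eta T\varrho.$$
*Then $V_t\in\mathcal B(10r)$ for all finite $t\le T$, and*
$$\eta\sum_{t<T}\|\gamma_t\|\le6\Gamma r,\qquad\sum_{t<T}\|\xi_t\|\le\beta,\qquad\|V_t-V_0-\bar z_t+(I-M^t)z_0\|_*\le\beta.\tag{B.6}$$
*If the sequence is real and $V_0=W_0$, then every real $z^*\in H$ with $\|z^*\|\le r$ satisfies*
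$$\hat L(V_t)-Q(z^*)\le\frac{Cr^2}{\eta t}\qquad(1\le t\le T).\tag{B.7}$$

*Proof.* Let $\vartheta=10\kappa r$. Then $\vartheta\Gamma\le1/40$ and $\beta\le4r$. By (B.3), $\|z_0\|\le2r$.

Suppose that $V_0,\dots,V_t\in\mathcal B(10r)$ for some $t<T$, and put $\mathcal L=\eta\sum_{j\le t}\|\gamma_j\|$. Inequality (B.2) with $u=F(V_j)-Y$ gives $\|\nabla\hat L(V_j)-\gamma_j\|_*\le\vartheta\|\gamma_j\|$. Hence
$$\|V_{j+1}-V_j+\eta\gamma_j\|_*\le\vartheta\eta\|\gamma_j\|+\eta\varrho\qquad(j\le t).\tag{B.8}$$
Since $\gamma_j\in H$, combining this with (B.3) gives
$$\|\xi_j\|\le3\vartheta\eta\|\gamma_j\|+2\eta\varrho\qquad(j<t).\tag{B.9}$$

The recursion $\gamma_{j+1}=M\gamma_j+A\xi_j$ yields
$$\gamma_j=M^j(Az_0-J^\top Y)+\sum_{l<j}M^{j-1-l}A\xi_l\qquad(j\le t).\tag{B.10}$$
Applying Lemma A.5 to each term, we get
$$\mathcal L\le\Gamma\Big(\|z_0\|+\|\bar z_T\|+\sum_{l<t}\|\xi_l\|\Big)\le\Gamma(5r+3\vartheta\mathcal L).$$
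Therefore $\mathcal L\le6\Gamma r$.

Summing (B.10) over $j\le t$ gives
$$-\eta\sum_{j\le t}\gamma_j=\bar z_{t+1}-(I-M^{t+1})z_0-\sum_{l<t}(I-M^{t-l})\xi_l.$$
All terms lie in $H$, where the two norms agree. With (B.8) and (B.9) we obtain
$$\|V_{t+1}-V_0-\bar z_{t+1}+(I-M^{t+1})z_0\|_*\le4\vartheta\mathcal L+3\eta T\varrho\le\beta.$$
In particular, $\|V_{t+1}-W_0\|_*\le r+r+2r+4r\le10r$. This completes the induction. Now (B.9) holds for all $j<T$, and (B.6) follows.

For (B.7), let $z_j^+=z_j-\eta\gamma_j$. Since $Q$ is convex and $(1/\eta)$-smooth,
$$2\eta\big(Q(z_j^+)-Q(z^*)\big)\le\|z_j-z^*\|^2-\|z_j^+-z^*\|^2.$$
The vectors $z_j$, $\xi_j$ and $\eta\gamma_j=z_j-z_{j+1}+\xi_j$ have norm at most $Cr$. Replacing $z_j^+$ by $z_{j+1}=z_j^++\xi_j$ therefore changes each side by at most $Cr\|\xi_j\|$. Summation gives
$$\eta\sum_{j=1}^t\big(Q(z_j)-Q(z^*)\big)\le Cr^2.$$
By smoothness and (B.9),
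$$Q(z_{j+1})-Q(z_j)\le\frac{\|\xi_j\|^2-\eta^2\|\gamma_j\|^2}{2\eta}\le4\eta\varrho^2.$$
Thus $Q(z_t)\le Q(z_j)+4r^2/(\eta t)$ for all $j\le t$. Averaging over $j$ proves (B.7). ∎

### B.3 Proofs on Optimization, Stability and Risk

*Proof of Theorem 1.* Take $q=\lceil CN\rceil$. By Lemma A.3, with probability at least $1-\delta$, $\sigma'$ is $q$-regular on all the samples considered. We use the activation $\sigma$, the vector $Y=\mathbf y/\sqrt n$, and $T=\infty$.

By (B.5), $Y=Jz^*$ with $\|z^*\|\le2R$, so $\|\bar z_\infty\|\le2R$. The operator $A$ has at most $n$ eigenvalues, and by (A.2) they lie in $[\lambda_S/4,C]$. We may therefore take $\Gamma=C\sqrt N$. This gives
$$\kappa\Gamma\le C\sqrt{N^{d+7}/m}.$$
By (4.1), Lemma B.2 applies for every $r\in[2R,100R]$.

Take $r=2R$ and $V_0=W_0$. Then $W_t\in\mathcal B(20R)$, and (B.7) bounds the training error. By (B.6) and (B.8) the path has finite length, so it converges. This proves (a). Since $W_t^{\rm lin}=W_0+\bar z_t$, the last bound in (B.6) is (b).

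For (c), take $r=100R$ and let $\mathcal G(V)=V-\eta\nabla L_S(V)$. Each iterate $\mathcal G^j$ maps $\mathcal B(r)$ holomorphically into $\mathcal B(10r)$. By Cauchy's estimate, it is $20$-Lipschitz for $\|\cdot\|_*$ on $\mathcal B(r/2)$.

The norm $\|\cdot\|_*$ does not depend on the sample, so $W_j'\in\mathcal B(20R)$. All labels are bounded by $CR$. Hence (A.4) and (B.1) give $\|W_{j+1}'-\mathcal G(W_j')\|_*\le C\eta R/n\le R$. Part (c) now follows from
$$W_t'-W_t=\sum_{j<t}\Big(\mathcal G^{t-1-j}(W_{j+1}')-\mathcal G^{t-1-j}(\mathcal G(W_j'))\Big).\qquad∎$$

*Proof of Theorem 3.* We have $R_S\le R$. We also have $N_S\le CN$, either by definition or on the event of Lemma 2(b). The preceding proof and (A.4) show that all $f_{W_t}$, as well as $f_{W_\infty}$, lie in $\mathcal A(CR)$. Lemma A.4 and Theorem 1(a) give the first bound.

For the second, let $j=\lfloor c(n/(C_P\log(n/\delta)))^{1/(d+1)}\rfloor$. If $j<2$, the claim follows from (A.4). Otherwise, Lemma A.1 on $\mathcal X$ shows that, with probability at least $1-\delta$, every polynomial $p$ of degree at most $j$ satisfies
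$$\sup_{\mathcal X}|p|\le C\sqrt{C_Pj^{d+1}}\max_i|p(x_i)|\le C\sqrt n\max_i|p(x_i)|.$$
The function $f_{W_\infty}-f_\rho$ vanishes on the sample and is within $CRe^{-c_1j}$ of such a polynomial. The claim follows. ∎

*Proof of Theorem 4.* Choose $q=\lceil CN\rceil$ so that $\chi:=e^{-c_1q}\le c/(e+\eta T)$. We use the activation $\sigma_q$, whose derivative is $q$-regular by Lemma A.3, and $Y=\mathbf y/\sqrt n$. There are at most $CN$ groups of eigenvalues for the horizon $T$, so we may take $\Gamma=C\sqrt N$.

Let $z^*$ be given by (B.5) for $f_\rho^{(q)}$, and let $\epsilon_i=y_i-f_\rho(x_i)$. By (A.4),
$$\|Y-Jz^*-\epsilon/\sqrt n\|\le CR\chi.$$
The columns of $J$ are evaluations of polynomials of degree at most $q+1$, so $J$ has rank at most $CN^d$. Condition on the inputs and on $W_0$, and apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of the range of $J$. With probability at least $1-\delta$, the projection of $\epsilon$ onto this range has squared norm at most $Cs^2(N^d+\log(1/\delta))$.

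The linear map $Y\mapsto\bar z_T$ vanishes on the orthogonal complement of the range. It has norm at most $\sup_a\sqrt a\,\varphi(a)\le\sqrt{\eta T}$, and it sends $Jz^*$ to $(I-M^T)z^*$. Hence $\|\bar z_T\|\le r:=CR_T$.

GD on the original network is the recursion of Lemma B.2 with $E_t=\nabla\hat L(W_t)-\nabla L_S(W_t)$. By (A.4) and (B.1) we may take $\varrho=Cr\chi$, so $\eta T\varrho\le r$. The width condition gives $\kappa r\Gamma\le1/400$.

It follows that $W_t\in\mathcal B(10r)$ and that (B.7) holds. By (A.4), both $|L_S(W_t)-\hat L(W_t)|$ and $|L_S(f_\rho)-Q(z^*)|$ are at most $Cr^2\chi$. Thus $L_S(W_t)-L_S(f_\rho)\le Cr^2/(\eta t)$. Lemma A.4 with $b=Cr$ completes the proof. ∎

## C Proofs on Stochastic Gradient Descent

We prove the two parts of Theorem 6 together, with the following choices.

- In Part (a), take $q$ and $\Gamma$ as in the proof of Theorem 1. Use the activation $\sigma$, the function $\hat f=f_\rho$, and $\chi=0$.
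- In Part (b), take $q$ and $\chi$ as in the proof of Theorem 4. Use the activation $\sigma_q$ and the function $\hat f=f_\rho^{(q)}$. Since $J$ has rank at most $CN^d$, the value $\Gamma=CN^{d/2}$ is valid for an infinite horizon.

In both parts we work on the event that $h$ is $q$-regular. We define $\hat L$ with the clean labels $Y=n^{-1/2}(\hat f(x_i))_i=Jz^*$, where $\|z^*\|\le2R$. Let $\mathcal G(V)=V-\eta\nabla\hat L(V)$ and $r=48R$. The width conditions ensure that Lemma B.2 applies to the iterates of $\mathcal G$ with an infinite horizon, and that $\beta\le R/3$.

### C.1 Lyapunov Functions

**Lemma C.1.** *There are holomorphic functions $U_0,\dots,U_m$ on the interior of $\mathcal B(r)$, nonnegative at real points, with $U_k(W_0)\le9R^2$. For real $V\in\mathcal B(r/2)$ they satisfy:*

*(a) $U_k(\mathcal GV)=U_k(V)-\eta\hat L(V)$, provided that $\mathcal GV\in\mathcal B(r/2)$;*

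*(b) $|DU_k(V)[Z]|\le CR\|Z\|_*$ and $|D^2U_k(V)[Z,Z]|\le C\|Z\|_*^2$;*

*(c) $\|V-W_0\|_*\le3\max_k\sqrt{U_k(V)}+R$.*

*Proof.* Let $V\in\mathcal B(r)$ and $z_t=\psi(\mathcal G^tV)$. By (B.6) and (B.8), the limit $\mathcal G^\infty V$ exists and
$$\|\mathcal G^\infty V-V\|_*\le\|z_0-z^*\|+\beta.\tag{C.1}$$
We have
$$z_t-z^*=M^t(z_0-z^*)+\sum_{l<t}M^{t-1-l}\xi_l.$$
Every eigenvalue $a$ of $A$ satisfies $\eta a\sum_{t\ge0}(1-\eta a)^{2t}=1/(2-\eta a)\in[\frac12,1]$. The triangle inequality in $\ell^2$ therefore gives
$$\frac{\|z_0-z^*\|}{\sqrt2}-\beta\le\Big(\eta\sum_{t\ge0}\|J(z_t-z^*)\|^2\Big)^{1/2}\le\|z_0-z^*\|+\beta.\tag{C.2}$$
Hence $\Phi(V)=\eta\sum_{t\ge0}\hat L(\mathcal G^tV)$ converges absolutely, and its partial sums are bounded by $CR^2$. For real $V$, the middle term of (C.2) is $\sqrt{2\Phi(V)}$.

Both $\Phi$ and $\mathcal G^\infty$ are pointwise limits of uniformly bounded holomorphic maps. They are holomorphic by Montel's theorem. Let $X(V)=\mathcal G^\infty V-W_0$, with columns $X_k(V)$, and define
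$$U_0=\Phi+\langle X,X\rangle,\qquad U_k=\Phi+\nu^{-2}\langle X_k,X_k\rangle\quad(k\in[m]).$$

Part (a) holds by construction. Since $|U_k|\le CR^2$ on $\mathcal B(r)$, Cauchy's estimates give (b). At $V=W_0$ we have $z_0=0$, so (C.1) and (C.2) give $U_k(W_0)\le\frac32(7R/3)^2\le9R^2$.

For real $V$, the same inequalities give $\|\mathcal G^\infty V-V\|_*\le2\sqrt{\Phi(V)}+R$. Moreover, $\|X(V)\|_*^2\le\max_kU_k(V)$. This proves (c). ∎

### C.2 Proof of the Risk Bounds

*Proof of Theorem 6.* Let $\epsilon_i=y_i-f_\rho(x_i)$. Given the inputs and $W_0$, the vector
$$\frac{J^\top\epsilon}{\sqrt n}=\frac1n\sum_i\epsilon_i\nabla\hat f_{W_0}(x_i)$$
is an average of independent centered vectors of norm at most $Cs$. By the bounded differences inequality, its norm is at most $Cs\sqrt{\Lambda/n}$ with probability at least $1-\delta$. We fix such $S$ and $W_0$, and write $\mathbb E_t$ for the expectation over $i_t$.

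Let $\Delta_t=W_{t+1}-\mathcal GW_t=\eta(\nabla\hat L(W_t)-\nabla\ell_{i_t}(W_t))$, and suppose $W_t\in\mathcal B(r/4)$. By (A.4) and (B.1),
$$\|\Delta_t\|_*+\eta\|\nabla\hat L(W_t)\|_*\le C\eta R,\qquad\mathbb E_t\|\Delta_t\|_*^2\le C\eta^2\big(\hat L(W_t)+s^2+R^2\chi^2\big).$$
In particular, $\mathcal GW_t$ and $W_{t+1}$ lie in $\mathcal B(r/2)$. The same estimates show that $\mathbb E_t\Delta_t$ is within $C\eta R\chi$ of $\eta J(W_t)^\top\epsilon/\sqrt n$. Hence (B.2) gives
$$\|\mathbb E_t\Delta_t\|_*\le C\eta\big(R\chi+s\sqrt{\Lambda/n}\big).$$

Fix $k$. Put $Z_t=U_k(W_{t+1})-U_k(\mathcal GW_t)$ and $\theta=R^{-2}\log((m+1)/\delta)$. Lemma C.1(b) gives $|\theta Z_t|\le C\Lambda\eta\le1$. We use $e^x\le1+x+x^2$ for $|x|\le1$, followed by Taylor's formula, to get
$$\frac1\theta\log\mathbb E_te^{\theta Z_t}\le\mathbb E_tZ_t+\theta\,\mathbb E_tZ_t^2\le CR\|\mathbb E_t\Delta_t\|_*+C\Lambda\,\mathbb E_t\|\Delta_t\|_*^2\le\frac\eta2\hat L(W_t)+b,$$
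where
$$b=C\big(\eta R^2\chi+\eta Rs\sqrt{\Lambda/n}+\Lambda\eta^2s^2\big).$$
In Part (a), $b=0$. In Part (b), the assumptions give $Tb\le R^2$.

By Lemma C.1(a), the process
$$\exp\Big(\theta\Big(U_k(W_t)+\frac\eta2\sum_{j<t}\hat L(W_j)-bt\Big)\Big),$$
stopped at the first exit from $\mathcal B(r/4)$, is a nonnegative supermartingale. Apply Ville's maximal inequality and a union bound over $k$. With probability at least $1-\delta$,
$$U_k(W_t)+\frac\eta2\sum_{j<t}\hat L(W_j)\le11R^2\tag{C.3}$$
for all $k$ and all $t$ up to and including the exit time. In Part (b) we restrict to $t\le T$.

Lemma C.1(c) then gives $\|W_t-W_0\|_*\le11R<r/4$. So no exit occurs, and (C.3) holds for all the times considered.

Finally, apply Lemma A.4 to the clean labels $f_\rho(x_i)$ and use (A.4). This gives
$$L(W_t)-L(f_\rho)\le4\hat L(W_t)+CR^2(\chi^2+\varepsilon_n).$$
Averaging over $t<T$ and using (C.3) proves (4.2). In Part (a), $\hat L=L_S$ and $\sum_tL_S(W_t)<\infty$, which gives the remaining claims. ∎

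## D Proofs on Lower Bounds

*Proof of Theorem 7.* (a) The label vectors with $R_S\le1$ form a nondegenerate ellipsoid in $\mathbb R^n$. For each choice of the signs $\mu_k$, the prediction vectors form a smooth image of $\mathbb R^{mD}$. This image has measure zero when $mD<n$.

(b) Let $k=\lfloor c(\log(1/\epsilon)/\log\log(1/\epsilon))^d\rfloor$. By Lemma 2(b) for the uniform distribution, there are $k$ inputs with $\lambda_S\ge\sqrt\epsilon$. Take the uniform distribution on these points. In the corresponding $k$-dimensional $L^2$ space, the unit ball of $\mathcal H$ contains a ball of radius $\epsilon^{1/4}$.

The map $W\mapsto f_W$ into this space is $C$-Lipschitz. Hence the networks with $m\le k/(20D)$ and $\|W\|\le1/\epsilon$ are covered by at most
$$\sum_{m\le k/(20D)}2^m(C\epsilon^{-3/2})^{mD}\le\epsilon^{-k/10}$$
balls of radius $\sqrt\epsilon$.

Suppose every target in the unit ball had risk at most $\epsilon$ for one of these networks. Then the concentric balls of radius $3\sqrt\epsilon$ would cover a ball of radius $\epsilon^{1/4}$. By volume, this takes at least $(\epsilon^{-1/4}/3)^k>\epsilon^{-k/10}$ balls, a contradiction. ∎

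*Proof of Theorem 8.* By rotation invariance, $\int\sigma(\langle w,\bar x\rangle)\,d\pi=c_\omega\|\bar x\|$ for some $c_\omega>0$. So (3.1) with $v(w)=w/c_\omega-(0,0,2)$ represents $f_\rho$.

*The distribution.* We first choose $\Theta$ large and then $a>0$ small. Put $b=\sqrt{(1+\Theta a)^2-1-a^2}$, which tends to zero with $a$. Give mass $1/(100n)$ to $x_*=(0,1)$. Split the remaining mass equally among the three cluster points $(0,0)$ and $(\pm b,a)$. On the cluster, $f_\rho(x)=\langle\theta^*,\bar x\rangle$ with $\theta^*=(0,\Theta,0)$, and the three vectors $\bar x$ are linearly independent.

Choose $b_0>0$, depending only on $m$ and $\omega$, such that all initial biases have modulus at least $b_0$ with probability $0.99$. Consider the event that this holds, that some bias is positive, and that the sample contains all three cluster points but not $x_*$. Its probability is at least
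$$1-0.02-2^{-m/2}-3(0.67)^n\ge0.9.$$
We work on this event. Let $p\ge2/m$ be the fraction of neurons with a positive initial bias, and call these neurons active.

*The trajectory.* Let $\theta_t$ be GD from $0$, with step size $\eta p$, for the linear model $\langle\theta,\bar x\rangle$ on $S$. Its training error is nonincreasing and $\theta_t\to\theta^*$. Since $|y_i|\le\Theta a$, we have $|\langle\theta_t,\bar x_i\rangle|\le2\sqrt n\,\Theta a$ for all $t$.

We claim that
$$w_{t,k}=w_{0,k}+\mu_k\theta_t/p\quad\text{for active }k,\qquad w_{t,k}=w_{0,k}\quad\text{otherwise}.$$
Suppose this holds at time $t$. Each preactivation on the sample then differs from the initial bias by at most $\omega(a+b)+\sqrt{mn}\,\Theta a$, which is less than $b_0$ for small $a$. So exactly the active neurons fire on the sample. Their initial contributions cancel in pairs, and $f_{W_t}(x_i)=\langle\theta_t,\bar x_i\rangle$. The GD update gives the claim at time $t+1$. Hence $W_t$ converges to an interpolant $W_\infty$.

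*The risk.* Let $u=\Theta/(p\sqrt m)$, and take $\Theta\ge3\omega\sqrt m$. At $x_*$, each of the $pm/2$ active pairs contributes
$$m^{-1/2}\big(\sigma(t_k+u)-\sigma(t_k-u)\big),\qquad|t_k|\le\sqrt2\,\omega\le u/2,$$
which is at least $u/(2\sqrt m)$. The other pairs contribute zero. Thus $f_{W_\infty}(x_*)\ge\Theta/4$, while $f_\rho(x_*)\le1$. For $\Theta\ge4$ it follows that
$$L(W_\infty)\ge\frac{(\Theta/4-1)^2}{200n},$$
which exceeds $B$ when $\Theta$ is large enough. ∎
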